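# Dynamic Pricing and Learning with Discounting and Drifting Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who discounts the future and faces a fixed, unknown demand curve is known to stop learning. We determine what happens when the curve moves. The intercept and slope of a linear demand curve follow a slowly varying Gaussian process of small amplitude, with steps of size $\epsilon$. The seller follows an exactly optimal Bayesian policy for a discount factor $\rho$. Uniformly in $\rho\in[0,1)$, her long-run regret per period is of order
$$\max\big\{\epsilon^{2/3},\ \min\{\sqrt{1-\rho},\sqrt{\epsilon}\}\big\}.$$
We also find the leading constant in the interior of each of the two regimes in which impatience is costly. For every fixed discount factor, the regret is asymptotic to the same explicit multiple of $\sqrt\epsilon$. Thus even a myopic seller captures all but a vanishing fraction of the value of knowing demand. For that seller, the regret is discontinuous at $\epsilon=0$: she does far better under arbitrarily slow drift than under no drift.

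**Keywords:** *dynamic pricing, discounting, non-stationary demand, incomplete learning, optimal experimentation*

## 1 Introduction

A retailer who sells a product for years does not face the same demand curve for years. Tastes and competing offers change, and old estimates of price sensitivity lose their value. The retailer can renew them by experimenting with prices, but the cost is immediate while the benefit is discounted. How much does an optimizing retailer know, and how much does she lose, in the long run?

For a *fixed* linear demand curve, the role of discounting is now well understood. Feng et al. (2024) [henceforth, FDJQ] study the model of Keskin and Zeevi (2014) [henceforth, KZ]. They show that the best discounted regret is of order $\sqrt{1/(1-\rho)}$, up to a logarithm. Kaji et al. (2026) show that a policy that is exactly optimal for a Gaussian prior almost surely ends with a wrong estimate of the slope.

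FDJQ leave open how discounting interacts with *changing* demand. The classical answers concern demand that switches between two states, and they are pessimistic. An impatient seller can remain substantially misinformed however rarely the state changes (Rustichini and Wolinsky 1995, Keller and Rady 1999). We show that the conclusion is different when both parameters of a linear demand curve drift. Following the market makes the seller move her price, and these movements become more informative as her uncertainty grows. This feedback caps her uncertainty at every discount factor.

### 1.1 Summary of Contributions

In Section 2, the demand parameters fluctuate with amplitude $\nu$ around a curve whose optimal price is $p^*$. Always charging $p^*$ loses order $\nu^2$ per period. Let $r=1-\rho$. Theorems 1–3 give the following regret for every optimal policy.

| Discount rate | Long-run regret per period |
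|---|---|
| $r\gg\epsilon$, including every fixed $\rho$ | $(1+o(1))\,\frac{p^*}{2}\sqrt{r_0}$ |
| $\epsilon^{4/3}\ll r\ll\epsilon$ | $(1+o(1))\,\frac{p^*}{2}\sqrt{r}$ |
| $r=\mathcal O(\epsilon^{4/3})$ | $\Theta(\epsilon^{2/3})$ |

Here $r_0$ is an explicit multiple of $\epsilon$. An impatient seller therefore performs as if her discount rate had been lowered to $r_0$ in the formula of the second row. Patience has no first-order effect until the effective horizon $1/r$ reaches order $1/\epsilon$. It stops affecting the order of the regret at $\epsilon^{-4/3}$. The order in the last row is familiar from undiscounted analysis (Keskin and Zeevi 2017). Our contributions are the first two rows and the location of the two transitions.

In Section 3, we fix a small $\nu$ and let $\epsilon\downarrow0$. The limiting regret is at most $e^{-1/\nu}$ for every discount factor. At $\epsilon=0$, the myopic seller's regret is at least of order $\nu^2$ (Theorem 4).

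### 1.2 Technical Highlights

The seller's dynamic program has a five-dimensional state, and we assume no regularity of its solution. We instead prove two inequalities that hold for *every* policy. Let $s$ be the posterior variance of the slope, $d$ the deviation from the greedy price, and $\langle\cdot\rangle$ a long-run average. Then
$$\epsilon^2\langle s^{-2}\rangle\le C(\langle d^2\rangle+\epsilon)\qquad\text{and}\qquad\langle s^2\rangle\le C(\langle d^2\rangle+\epsilon).$$
The first says that being well informed requires deviating from the greedy price. The second, which is the main step, says that *remaining badly informed also requires deviating from it*. Optimality enters only through comparisons with two simple policies.

The second inequality rests on the gap between the greedy price and the price at which demand is best known. This gap generates information about the slope, and it receives multiplicative shocks of size $s$. Without drift, such shocks drive it to a point where learning stops. Drift pushes it away from that point, and the same shocks then amplify it. We capture this with a Lyapunov function that is exact at the critical value of $s$ (Lemma A.4).

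### 1.3 Literature Review

Incomplete learning under discounting goes back to Rothschild (1974), Easley and Kiefer (1988), and Kiefer and Nyarko (1989). The closest static result is Theorem 6 of Kaji et al. (2026). For every Gaussian prior and every $\rho<1$, it shows that the slope precision stays bounded almost surely at regular parameters. The proof of our static benchmark, Theorem 4(b), quantifies the multiplicative contraction they identify.

Our model is of the type introduced by Balvers and Cosimano (1990). Beck and Wieland (2002) study a related model numerically. Keskin and Zeevi (2017) and Jiang and Zhao (2026) design policies with low undiscounted regret under variation budgets. To our knowledge, the long-run regret of discounted-optimal pricing has not been determined when both parameters drift.

Qiang and Bayati (2016) show that observed covariates can rescue greedy pricing. Our seller observes no covariates. Self-generated bursts of excitation appear in adaptive control (Anderson 1985) and in macroeconomic learning (Cho et al. 2002). Maynard-Zhang et al. (2026) use a multiplicative instability to analyze certainty-equivalent control in a different model. Our Lyapunov function follows the perturbed test function method of Kushner (1984). Lemma A.2 tracks the quadratic form used in the lower bounds of KZ and FDJQ.

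## 2 Incorporating Drift and Discounting in the Model in KZ (2014)

In period $t\ge1$, the seller chooses $p_t\in[l,u]\subset(0,\infty)$ as a function of past prices and demands. She then observes
$$D_t=\alpha_t+\beta_tp_t+\xi_t,\qquad \xi_t\sim N(0,1).$$
The unit variance fixes the unit of demand. The unobserved parameter $\theta_t=(\alpha_t,\beta_t)^\top$ is a stationary Gaussian process:
$$\theta_1\sim N(\bar\theta,\nu^2Q),\qquad \theta_{t+1}=\bar\theta+\sqrt{1-\lambda}\,(\theta_t-\bar\theta)+\epsilon\zeta_t,\qquad \lambda=\epsilon^2/\nu^2 .$$
Here $Q$ is positive definite, $\zeta_t\sim N(0,Q)$, and $\theta_1$ and all shocks are independent. The seller knows this law.

Let $\phi(p)=(1,p)^\top$, and write $A[p]=\phi(p)^\top A\phi(p)$ for a matrix $A$. The expected revenue is $R_\theta(p)=p(\alpha+\beta p)$, and $R^*(\theta)$ is its maximum over $[l,u]$. Let $\varphi(\theta)=-\alpha/(2\beta)$. We assume that $\bar\beta<0$ and that $p^*:=\varphi(\bar\theta)\in(l,u)$.

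**Assumption 1** $\phi(p^*)^\top Q\,\phi(2p^*)\neq0$.

This says that shocks to demand at $p^*$ are correlated with shocks to the optimal price. For a given $Q$, it excludes at most two values of $p^*$. It always holds if the correlation between the intercept and slope shocks exceeds $-2\sqrt2/3\approx-0.94$.

**Assumption 2** *(a) Both $\nu$ and $\epsilon/\nu^4$ are sufficiently small. (b) $\epsilon\ge e^{-1/\nu}$.*

"Sufficiently small" depends only on $(\bar\theta,Q,l,u)$. In asymptotic statements, both quantities in (a) tend to zero. The condition $\epsilon\ll\nu^4$ says that $\sqrt\epsilon$ is smaller than the regret of a fixed price. Part (b) makes negligible the periods in which the Gaussian parameters stray far from $\bar\theta$. We drop it in Section 3.

A policy is *$\rho$-optimal* if, in every period $t$, it maximizes the conditional expectation of $\sum_{j\ge0}\rho^jR_{\theta_{t+j}}(p_{t+j})$ given the history. Such policies exist by standard dynamic programming. The case $\rho=0$ is the greedy policy.

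**Regret:** The long-run regret $\Delta$ of a policy is any limit point, as $T\to\infty$, of
$$\frac1T\sum_{t=1}^T\mathbb E\big[R^*(\theta_t)-R_{\theta_t}(p_t)\big].$$
Our results hold for every limit point. Equivalently, $\Delta/(1-\rho)$ is the expected discounted regret, averaged over starting dates. Let
$$r=1-\rho,\qquad L(\epsilon,\rho)=\max\big\{\epsilon^{2/3},\min\{\sqrt r,\sqrt\epsilon\}\big\}.$$

### 2.1 Lower Bound on the Regret

**Theorem 1** *Under Assumptions 1 and 2, there is a constant $K_1>0$, independent of $\epsilon,\nu,\rho$, such that every $\rho$-optimal policy satisfies $\Delta\ge K_1L(\epsilon,\rho)$.*

### 2.2 A Matching Upper Bound

**Theorem 2** *Under Assumptions 1 and 2, there is a constant $K_2$, independent of $\epsilon,\nu,\rho$, such that every $\rho$-optimal policy satisfies $\Delta\le K_2L(\epsilon,\rho)$. In particular, $\Delta/\nu^2\to0$ uniformly in $\rho\in[0,1)$.*

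### 2.3 Exact Asymptotics

Define
$$r_0=\frac{2(p^*)^2\det Q}{\sqrt{Q[p^*]}\;Q[2p^*]}\;\epsilon .$$

**Theorem 3** *Let Assumptions 1 and 2 hold. Suppose that either (a) $r/\epsilon\to\infty$, or (b) $r/\epsilon\to0$ and $r/\epsilon^{4/3}\to\infty$. Then every $\rho$-optimal policy satisfies*
$$\Delta=(1+o(1))\,\frac{p^*}{2}\sqrt{\min\{r,r_0\}} .$$
*Further, the posterior variance $s_t$ of the slope concentrates at $\bar s=(2|\bar\beta|/p^*)\sqrt{\min\{r,r_0\}}$, in the sense that*
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E|s_t/\bar s-1|=o(1).$$

## 3 Arbitrarily Slow Drift

We now allow $\epsilon$ to be arbitrarily small relative to $\nu$. We also consider $\epsilon=0$, where the demand curve is drawn once from $N(\bar\theta,\nu^2Q)$ and never changes.

**Theorem 4** *Let Assumptions 1 and 2(a) hold. There are positive constants $K_3,K_4$, independent of $\epsilon,\nu,\rho$, such that:*

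*(a) If $\epsilon>0$, every $\rho$-optimal policy satisfies $\Delta\le K_3L(\epsilon,\rho)+e^{-1/\nu}$.*

*(b) If $\epsilon=0$, the greedy policy satisfies $\Delta\ge K_4\nu^2$.*

The distribution of the demand curve in any one period is the same in both parts. For each small $\nu$, the greedy seller's regret is therefore discontinuous at $\epsilon=0$, and the discontinuity favors the changing environment.

## 4 Concluding Remarks

Three questions remain.

- At the two transitions, and in the patient regime, we determine only the order of the regret. The transition $r\asymp\epsilon$ is of particular interest, because deliberate and self-generated experimentation should be comparable there.
- Theorem 4(b) covers only $\rho=0$. For $\rho>0$, Kaji et al. (2026) establish incomplete learning, but we have not proved a quantitative version.
- Our proofs use the Kalman filter. It would be useful to know which non-Gaussian environments behave like ours and which behave like the two-state models.

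## Appendix A Preliminary Results

Positive constants $c,C$ depend only on $(\bar\theta,Q,l,u)$ and on auxiliary constants already fixed. Error terms are uniform over periods, histories and policies. Assumption 2(a) gives $\lambda=o(\epsilon^{3/2})$. Set
$$q=Q_{22},\quad p_Q=-\frac{Q_{12}}q,\quad \eta=\sqrt{Q[p^*]},\quad \mu=\frac{q(p^*-p_Q)}\eta,$$
$$\gamma=q-\mu^2,\quad b=\mu+\frac\eta{p^*},\quad G=\frac{p^*}{2|\bar\beta|}.$$
Direct calculation gives $\gamma=\det Q/\eta^2>0$, $\;b=\phi(p^*)^\top Q\phi(2p^*)/(p^*\eta)\ne0$, and $\gamma+b^2=Q[2p^*]/(p^*)^2$. Hence $s_0:=\sqrt{r_0}/G$ satisfies
$$G^2(\gamma+b^2)s_0^2=2\eta\gamma\epsilon. \tag{1}$$

**The posterior.** We omit the index $t$ and mark next-period values by a prime. We write $E$ for expectation given the current history, and $\mathcal DF=EF'-F$. The posterior of $\theta$ is $N(m,S)$. The Kalman filter gives
$$k=\frac{S\phi(p)}{\sqrt{1+S[p]}},\qquad \tilde S=S-kk^\top=\big(S^{-1}+\phi(p)\phi(p)^\top\big)^{-1},$$
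$$S'=(1-\lambda)\tilde S+\epsilon^2Q,\qquad m'=\bar\theta+\sqrt{1-\lambda}\,(m-\bar\theta+kZ),$$
where $Z$ is standard normal and independent of the history.

Define $h,s,a$ by the polynomial identity $S[\cdot]=h+s(\cdot-a)^2$. Thus $a$ is the price at which demand is best known, and $h$ is the posterior variance there. Let
$$w=p-a,\qquad x=k_2=sw/\sqrt{1+S[p]}.$$
In these coordinates, the two steps of the filter are
$$\tilde h=\frac h{1+h},\qquad \tilde a=a+\tilde hw,\qquad \frac1{\tilde s}=\frac1s+\frac{w^2}{1+h},\qquad \tilde s=s-x^2, \tag{2}$$
$$\begin{gathered}s'=(1-\lambda)\tilde s+\epsilon^2q,\qquad a'=\tilde a-\frac{\epsilon^2q}{s'}(\tilde a-p_Q),\\ h'=(1-\lambda)\tilde h+\epsilon^2Q[\tilde a]-s'(a'-\tilde a)^2.\end{gathered} \tag{3}$$

By induction, $S\preceq\nu^2Q$ and $a$ stays in the convex hull of $[l,u]\cup\{p_Q\}$. Both $z=h$ and $z=s$ satisfy $z'\ge(1-\lambda)z/(1+Cz)+c\epsilon^2$. Also, $h'\le h/(1+h)+C\epsilon^2$. These right-hand sides are increasing concave maps whose positive fixed points are of order $\epsilon$. So, after a deterministic number of periods, which we discard,
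$$c\epsilon\le h\le C\epsilon,\qquad c\epsilon\le s\le q\nu^2=o(1),\qquad \lambda s\le q\epsilon^2. \tag{4}$$
Let $v=\epsilon^2+x^2$ and $X=x/\epsilon$. Then $\|S\|\le Cs$, $\;|k|^2\le Cv$, $\;v\le Cs^2$, and
$$s'-s=q\epsilon^2-x^2-\lambda\tilde s=\mathcal O(v). \tag{5}$$

Fix $c_0>0$ and a smooth function $\hat\varphi:\mathbb R^2\to[l+c_0,u-c_0]$ that equals $\varphi$ near $\bar\theta$ and is constant outside a compact set. Define the bounded variables
$$\hat p=\hat\varphi(m),\qquad d=p-\hat p,\qquad y=\hat p-a=w-d,\qquad \omega=|y|+|h/\epsilon-\eta|.$$

**Long-run averages.** Choose horizons along which the average regret converges to $\Delta$, and a free ultrafilter on them. For an $L^1$-bounded sequence $Y_t$, let $\langle Y\rangle$ be the limit of $T^{-1}\sum_{t\le T}\mathbb EY_t$ along this ultrafilter. This functional is linear, positive and shift-invariant. It satisfies the Jensen and Cauchy–Schwarz inequalities, and $\langle\mathcal DF\rangle=0$ for every $L^1$-bounded adapted sequence $F$. For example, (5) gives
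$$\langle v\rangle\le(1+q)\epsilon^2. \tag{6}$$

**Typical periods.** Call a period *typical* if $|m-\bar\theta|\le\nu^{1/3}$. In such a period, $\hat p=p^*+o(1)$ is the greedy price. Since $m=E\theta$, Jensen's inequality gives $\mathbb E\exp(c|m-\bar\theta|^2/\nu^2)\le2$ under every policy. A period is therefore atypical with probability at most $2\exp(-c\nu^{-4/3})$.

Under Assumption 2(b), this probability is smaller than any power of $\epsilon$. All variables averaged in Appendix B are bounded by $\epsilon^{-C}(1+|m|)^C$. We therefore state pointwise estimates for typical periods only, and suppress the resulting $\mathcal O(\epsilon^{10})$ errors in averages.

The function $R^*$ is Lipschitz and equals $\alpha^2/(4|\beta|)$ near $\bar\theta$. For typical $m$ and all $\theta$, it follows that
$$R^*(\theta)=R^*(m)+\nabla R^*(m)^\top(\theta-m)+|m_2|\big(\nabla\varphi(m)^\top(\theta-m)\big)^2+\mathcal O(|\theta-m|^3), \tag{7}$$
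where $\nabla\varphi(m)=\phi(2\hat p)/(2|m_2|)$. Let $\ell=E[R^*(\theta)-R_\theta(p)]$, so that $\Delta=\langle\ell\rangle$.

**Lemma A.1** *In a typical period, the following hold.*

*(a) $E|\hat p'-\hat p|^j+|a'-a|^j\le Cv^{j/2}$ for $j=1,2,3$, and $|E(\hat p'-\hat p)|\le Cv+o(\lambda)$.*

*(b) $sE(y'-y)=-\epsilon^2\eta(X-\mu)+\mathcal O(\omega\epsilon\sqrt v+sv)+o(\epsilon^2)$.*

*(c) If $s\ge\epsilon^{3/4}$, then $E(y'-y)^2=\epsilon^2G^2(X-\mu+b)^2+\mathcal O(\omega v)+o(v)$.*

*(d) $\ell=(|\bar\beta|+o(1))(d^2+G^2s)+\mathcal O(\epsilon+s|y|)$.*

*(e) For fixed $\vartheta>0$, let $\psi=\big((|h/\epsilon-\eta|-\vartheta)^+\big)^2$. Then $\mathcal D\psi\le-c\epsilon\psi+C\epsilon y^2+C\epsilon^2$.*

**Proof of Lemma A.1:** We have $m'-m=\sqrt{1-\lambda}\,kZ+o(\lambda)$. Taylor's formula for $\hat\varphi$ gives the claims about $\hat p$ in (a).

By (4) and (5), each of $s/s'$, $1+h$ and $1+S[p]$ equals $1+\mathcal O(s)$. Thus (2) and (3) give $|a'-a|\le C\epsilon\sqrt v/s$ and
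$$s(a'-a)=hx-\epsilon^2q(a-p_Q)+\mathcal O(sv).$$
The first bound completes (a). The identity gives (b), because $q(a-p_Q)=\eta\mu+\mathcal O(|y|)+o(1)$ and $\lambda s\le q\epsilon^2$.

If $s\ge\epsilon^{3/4}$, then $y'-y$ differs from $\nabla\varphi(m)^\top kZ$ by $o(\sqrt v)$ in conditional $L^2$. Also, $\phi(2\hat p)^\top k=h/\sqrt{1+S[p]}+(\hat p+y)x$. Since $\eta/p^*=b-\mu$, this proves (c).

By (7),
$$\ell=|m_2|d^2+\frac{h+s(\hat p+y)^2}{4|m_2|}+\mathcal O(\|S\|^{3/2}), \tag{8}$$
which proves (d).

For (e), let $H=h/\epsilon$. Equations (2)–(4) give $H'-H=\epsilon\big(\eta^2-H^2+\mathcal O(|y|)+o(1)\big)$. As a function of $H$, $\psi$ has a Lipschitz derivative. Therefore
$$\psi'-\psi\le2\epsilon\sqrt\psi\,\big(-\eta(\sqrt\psi+\vartheta)+C|y|+o(1)\big)+C\epsilon^2 .$$
The $o(1)$ term is eventually below $\eta\vartheta$, and Young's inequality gives (e). ■

## Appendix B Proofs of the Results in Section 2

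### B.1 Proof of Theorem 1

**Lemma A.2** *Every policy satisfies*
$$(\gamma-o(1))\,\epsilon^2\langle s^{-2}\rangle\le\langle d^2\rangle+C\epsilon,\qquad \langle y^2\rangle+\langle\psi\rangle\le C(\langle d^2\rangle+\epsilon), \tag{9}$$
$$\Delta=(|\bar\beta|+o(1))\langle d^2+G^2s\rangle\ge c\epsilon^{2/3}. \tag{10}$$

**Proof of Lemma A.2:** Let $\phi^\perp(p)=(-p,1)^\top$ and $I(p,A)=\phi^\perp(p)^\top A^{-1}\phi^\perp(p)$. Then
$$1/I(p,A)=\min\{n^\top An:\ n^\top\phi^\perp(p)=1\}. \tag{11}$$
So $1/I$ is superadditive in $A$. Also, $1/I(p^*,Q)=\gamma$.

Put $I=I(\hat p,S)=1/s+y^2/h$ and $\tilde I=I(\hat p,\tilde S)=I+d^2\le C/\epsilon$. Superadditivity gives
$$I(\hat p,S')\le\frac{\tilde I}{1-\lambda+(\gamma-o(1))\epsilon^2\tilde I}\le\tilde I+2\lambda\tilde I-(\gamma-o(1))\epsilon^2\tilde I^2 .$$
Here $\lambda\tilde I=o(\epsilon+\epsilon^2\tilde I^2)$, because $\lambda=o(\epsilon^{3/2})$. Next,
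$$I'-I(\hat p,S')=\frac{(\hat p'-\hat p)^2+2(\hat p-a')(\hat p'-\hat p)}{h'} .$$
By Lemma A.1(a), its conditional mean is at most $C(v+\lambda|y|)/\epsilon\le Cv/\epsilon+o(y^2)$. Since $\tilde I\ge1/s$, we obtain
$$\mathcal DI\le d^2-(\gamma-o(1))\epsilon^2s^{-2}+Cv/\epsilon+o(y^2). \tag{12}$$

By (2) and (3), $\mathcal D(1/s)\ge w^2/2-C\epsilon^2s^{-2}$. Averaging and using $y=w-d$ gives $\langle y^2\rangle\le2\langle d^2\rangle+C\epsilon^2\langle s^{-2}\rangle$. We substitute this and (6) into the average of (12). This gives the first part of (9), and then the bound on $\langle y^2\rangle$. Averaging Lemma A.1(e) gives the bound on $\langle\psi\rangle$.

Jensen's inequality now yields
$$\langle s\rangle\ge\langle s^{-2}\rangle^{-1/2}\ge c\epsilon\big/\sqrt{\langle d^2\rangle+\epsilon}. \tag{13}$$
Hence $\langle d^2+s\rangle\ge c\epsilon^{2/3}$. Finally, $s|y|\le\sqrt s\,(s+y^2)=o(s+y^2)$. Lemma A.1(d) and (9) therefore give (10). ■

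We next set up comparisons between policies. Write $[Y]_t=r\sum_{j\ge0}\rho^jY_{t+j}$. Shift invariance gives $\langle[Y]\rangle=\langle Y\rangle$.

Given an alternative pricing rule, evaluate $\mathbb E[Y]_t$ under the policy that follows the optimal policy before $t$ and the alternative rule from $t$ on. Let $\langle Y\rangle^\circ$ be the long-run average of these numbers over $t$. For a function $F$ of $(m,S)$, summation by parts gives
$$\rho\langle\mathcal DF\rangle^\circ=r\big(\langle F\rangle^\circ-\langle F\rangle\big). \tag{14}$$

**Lemma A.3** *Every $\rho$-optimal policy satisfies $\langle d^2\rangle\le C\epsilon^2/r$.*

**Proof of Lemma A.3:** Take the greedy rule as the alternative. Optimality gives $\langle R_m(p)\rangle\ge\langle R^*(m)\rangle^\circ$. Let $W(m)=R^*(m)-R_m(p^*)$. The mean of $R_m(p^*)$ is the same under all policies. Hence (14) gives
$$0\le\langle R^*(m)-R_m(p)\rangle\le\langle W\rangle-\langle W\rangle^\circ=-\frac\rho r\langle\mathcal DW\rangle^\circ. \tag{15}$$

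The function $W$ is convex and Lipschitz. It is smooth near $\bar\theta$, with $\nabla W(\bar\theta)=0$. Its subgradients at any $m$ thus have norm at most $C|m-\bar\theta|$. By convexity, $\mathcal DW\ge-C\lambda|m-\bar\theta|^2$ in every period. The right side of (15) is therefore at most $C\lambda\nu^2/r=C\epsilon^2/r$. In typical periods, $R^*(m)-R_m(p)=|m_2|d^2$. ■

**Proof of Theorem 1:** By (10), $\Delta\ge c\epsilon^{2/3}$. By (10), (13) and Lemma A.3,
$$\Delta\ge c\epsilon\big/\sqrt{\epsilon^2/r+\epsilon}\ge c\min\{\sqrt r,\sqrt\epsilon\}.\qquad ■$$

### B.2 Proof of Theorem 2

**Lemma A.4** *Fix $\delta>0$ and let $s_\delta=(1+\delta)s_0$. Every policy satisfies*
$$\big\langle((s-s_\delta)^+)^2\big\rangle\le C\langle d^2\rangle+o(\epsilon).$$

**Proof of Lemma A.4:** *Step 1: a quadratic corrector.* Suppose that $s\ge s_\delta$. For $K>0$, let $A(s)=2\eta\epsilon K/(G^2s^2)$. By (1),
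$$A(s)\le\frac{K(\gamma+b^2)}{\gamma(1+\delta)^2}.$$
At $K=\gamma/b^2$, the right side equals $(1+K)/(1+\delta)^2$. We can therefore fix $K>\gamma/b^2$ such that $1+K-A(s)\ge c$ for all $s\ge s_\delta$. This is where Assumption 1 is used.

Let $z=y/s$ and $U=X-\mu$. Since $y=w-d$,
$$z=(1+o(1))\,\epsilon X/s^2-d/s,\qquad z^2\le C(X^2+d^2/s^2). \tag{16}$$
For a function $\Psi(z,s)$, define
$$\mathcal B\Psi=q-X^2+\eta U\Psi_z-\tfrac12G^2(U+b)^2\Psi_{zz}.$$
Take
$$\Psi^0(z,s)=\frac K{G^2}z^2+\frac{2\mu+2Kb-A(s)\mu}{\eta}\,z .$$
By (16), $\eta\Psi^0_z=AU+2\mu+2Kb+o(|X|)+\mathcal O(|d|/s)$. Also, $q-X^2=\gamma-U^2-2\mu U$. The terms linear in $U$ cancel, leaving
$$\mathcal B\Psi^0=-(Kb^2-\gamma)-(1+K-A)U^2+U\big(o(|X|)+\mathcal O(|d|/s)\big).$$
Young's inequality gives $\mathcal B\Psi^0\le-c_1(1+X^2)+Cd^2/s^2$ for some $c_1\in(0,1)$.

*Step 2: truncation.* For $\tau\in(0,1)$, choose a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1/\tau,1/\tau]$ and satisfies $|z\chi_z|+|z^2\chi_{zz}|\le\tau$. A slowly decreasing function of $\log|z|$ will do. Let $\Psi=\chi\Psi^0$. With constants independent of $\tau$,
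$$\Psi_z=\chi\Psi^0_z+\mathcal O(\tau|z|),\qquad \Psi_{zz}=\chi\Psi_{zz}^0+\mathcal O(\tau)\ge-C\tau,\qquad 1-\chi\le\tau^2z^2 .$$
Consequently,
$$\mathcal B\Psi\le\chi\mathcal B\Psi^0-(1-\chi)(1+X^2)+C\tau(1+X^2+z^2).$$
Using (16) and Lemma A.1(a), fix $\tau$ so small that
$$\mathcal B\Psi\le-\tfrac{c_1}2(1+X^2)+Cd^2/s^2,\qquad \tfrac12\sup(-\Psi_{zz})\,E(y'-y)^2\le v/4. \tag{17}$$

*Step 3: the Lyapunov function.* Let $f(s)=((s-s_\delta)^+)^2$ and
$$F(s,y)=\tfrac13f(s)^{3/2}-f(s)\,s^2\,\Psi(y/s,s).$$
For $s\ge s_\delta$, the functions $\Psi$, $z\Psi_z$ and $s\Psi_s$ are bounded. Hence $\partial_sF=f(s)+\mathcal O(s^3)$, uniformly in $y$. We first change $y$ to $y'$ and then $s$ to $s'$. By (5) and $v\le Cs^2$, this gives $\mathcal DF\le f(s)N+o(s^2v)$, where
$$N=q\epsilon^2-x^2-s^2E\big[\Psi(y'/s,s)-\Psi(y/s,s)\big].$$
We bound $N$ for $s\ge s_\delta$ in two cases.

Suppose first that $|X|\ge C_1$, for a large constant $C_1$. We use Taylor's formula with a second-order remainder. The boundedness of $\Psi_z$, Lemma A.1(b) and the second part of (17) give
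$$N\le(1+q)\epsilon^2-v+C\epsilon\sqrt v+o(v)+v/4 .$$
Fix $C_1$ so that this is at most $-v/2$.

Suppose next that $|X|<C_1$, so that $v\le C\epsilon^2$. The third-order Taylor remainder in $N$ is $\mathcal O(\epsilon^3/s)=o(\epsilon^2)$. The derivatives of $\Psi$ vanish unless $|y|\le Cs=o(1)$. Lemma A.1(b) and (c) therefore give
$$N=\epsilon^2\big(\mathcal B\Psi+\mathcal O(|h/\epsilon-\eta|)+o(1)\big).$$
We have $|h/\epsilon-\eta|\le2\vartheta+\psi/\vartheta$. For a small fixed $\vartheta$, (17) yields $N\le-c_1v/4+C\epsilon^2(d^2/s^2+\psi)$.

Since $f\le s^2$, both cases give
$$\mathcal DF\le-\tfrac{c_1}4fv+C\epsilon^2(d^2+s^2\psi)+o(s^2v). \tag{18}$$
We now average. By (4) and (9), $\langle s^2\psi\rangle=o(\langle d^2\rangle+\epsilon)$. By (6) and $s^2\le2f+C\epsilon$, the last term averages to $o(\langle fv\rangle+\epsilon^3)$. Hence $\langle fv\rangle\le C\epsilon^2\langle d^2\rangle+o(\epsilon^3)$. The claim follows from $v\ge\epsilon^2$. ■

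The next lemma uses a variant of the constrained least squares policy in KZ.

**Lemma A.5** *Let $r\le\epsilon$, $\;s^*=\max\{\sqrt r/G,\epsilon^{2/3}\}$ and $\Phi=(1/s^*-1/s)^+$. Every $\rho$-optimal policy satisfies*
$$E[\ell]_t\le|\bar\beta|\Big(r\Phi_t+\frac{q\epsilon^2}{(s^*)^2}+G^2\min\Big\{s^*,\,s_t+\frac{q\epsilon^2}r\Big\}\Big)+o(s^*)+B_t\le Cs^*+B_t,$$
*where $B_t\ge0$ accounts for atypical periods and $\mathbb EB_t=\mathcal O(\epsilon^{10})$.*

**Proof of Lemma A.5:** From period $t$ on, use the feasible rule $d=\pm\min\{c_0,\sqrt\Phi\}$, with the sign chosen so that $|w|=|y|+|d|$. The following bounds hold on every path.

By (2), $1/\tilde s\ge J:=1/s^*-\Phi+d^2/(1+h)$, and $0<J\le1/s^*$. By (3), $1/s'\ge J-q\epsilon^2J^2$. Thus
$$\Phi'\le\Phi-\frac{d^2}{1+h}+\frac{q\epsilon^2}{(s^*)^2}. \tag{19}$$
Summation by parts gives $[d^2]_t\le(1+o(1))\big(r\Phi_t+q\epsilon^2/(s^*)^2\big)$.

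The last term of (19) is $o(1)$. While $\Phi>c_0^2$, the precision $1/s$ therefore rises by at least $c_0^2/2$ per period. This phase contributes at most $Cr\log(1/s^*)=o(s^*)$ to $[s]_t$. Once $\Phi\le c_0^2$, it remains so by (19), and then $s\le(1+o(1))s^*$. Hence $[s]_t\le(1+o(1))s^*$. By (5), we also have $[s]_t\le s_t+q\epsilon^2/r$.

Finally, $s|y|\le s|w|\le C|x|$, and (5) gives $[x^2]_t\le rs_t+q\epsilon^2=o((s^*)^2)$. So $[s|y|]_t=o(s^*)$.

Lemma A.1(d) now gives the stated bound for this rule. The optimal policy does at least as well. ■

**Proof of Theorem 2:** If $r\ge\epsilon$, Lemma A.3 gives $\langle d^2\rangle\le C\epsilon$. Lemma A.4 with $\delta=1$ then gives $\langle s\rangle\le C\sqrt\epsilon$. By (10), $\Delta\le C\sqrt\epsilon$. If $r\le\epsilon$, averaging Lemma A.5 gives $\Delta\le Cs^*$. ■

### B.3 Proof of Theorem 3

**Lemma A.6** *If a policy satisfies $\langle d^2\rangle=o(\epsilon)$, then $\langle s\rangle\ge(1-o(1))s_0$.*

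**Proof of Lemma A.6:** By (9) and Lemma A.4, $\langle y^2+\psi\rangle=\mathcal O(\epsilon)$ and $\langle s\rangle=\mathcal O(\sqrt\epsilon)$.

*Step 1: the errors in Lemma A.1 are negligible.* Let $P=y^2+\psi$. By (5) and Lemma A.1(a), (b) and (e),
$$\mathcal D(sP)=P(s'-s)+s'\mathcal DP\le P(q\epsilon^2-x^2)+C|y|\epsilon\sqrt v+o(v+\epsilon y^2).$$
Averaging gives $\langle Px^2\rangle=o(\epsilon^2)$, and hence $\langle Pv\rangle=o(\epsilon^2)$. We have $\omega^2\le3(P+\vartheta^2)$, and $\vartheta$ is arbitrary. With (6) and Cauchy–Schwarz, this gives
$$\langle\omega^2v\rangle+\langle\omega v\rangle=o(\epsilon^2). \tag{20}$$

*Step 2: two moment identities.* Let $f(s)=f_0(s/s_0)$, where $f_0$ is a fixed bounded $C^1$ function such that $z\,df_0/dz$ is bounded. By (5) and Lemma A.1,
$$\mathcal D\Big(\int_0^sf\Big)=f\,(q\epsilon^2-x^2-\lambda\tilde s)+o(v),$$
$$\mathcal D(fsy)=-\epsilon^2\eta f\,(X-\mu)+\mathcal O(\omega v)+o(v).$$
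Since $\lambda\langle s\rangle=o(\epsilon^2)$, averaging gives
$$\langle fX^2\rangle=q\langle f\rangle+o(1),\qquad\langle fX\rangle=\mu\langle f\rangle+o(1). \tag{21}$$

*Step 3: the balance of $y^2$.* Fix $\tau>0$. Take $f_0$ nondecreasing, equal to 0 on $[0,\tau]$ and to 1 on $[2\tau,\infty)$. Since $s'\le s+q\epsilon^2$, we have $f(s')-f(s)\le C\epsilon^{3/2}$. The identity $\langle\mathcal D(fy^2)\rangle=0$ thus gives $\langle f\,\mathcal D(y^2)\rangle\ge-C\epsilon^{5/2}$.

Where $f>0$, we have $s\ge c\sqrt\epsilon$. There, Lemma A.1(b), (c) and the first identity in (16) give
$$\mathcal D(y^2)=\epsilon^2\Big(G^2(X-\mu+b)^2-\frac{2\eta\epsilon}{s^2}X(X-\mu)\Big)+\mathcal O\big(\omega v+(\omega|y|+|d|)\sqrt{\epsilon v}\big)+o\big(v+|y|\epsilon^{3/2}\big).$$
All error terms average to $o(\epsilon^2)$, by (6), (20) and Cauchy–Schwarz. Applying (21) to $f$ and to $fs_0^2/s^2$, we get
$$G^2(\gamma+b^2)\langle f\rangle\ge2\eta\gamma\epsilon\langle fs^{-2}\rangle-o(1).$$
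By (1), this says that $\langle f\rangle\ge\langle fs_0^2/s^2\rangle-o(1)$. Since $s_0^2/s^2\ge3-2s/s_0$, it follows that $\langle s\rangle/s_0\ge\langle f\rangle-o(1)$.

Finally, (9) gives $1-\langle f\rangle\le4\tau^2s_0^2\langle s^{-2}\rangle\le C\tau^2$, with $C$ independent of $\tau$. Since $\tau$ is arbitrary, the claim follows. ■

**Proof of Theorem 3:** In both cases, Lemma A.3 gives $\langle d^2\rangle=o(\bar s)$. It suffices to prove
$$\langle(s-\bar s)^+\rangle=o(\bar s)\qquad\text{and}\qquad\langle s\rangle\ge(1-o(1))\bar s. \tag{22}$$
These imply $\langle|s-\bar s|\rangle=o(\bar s)$ along any sequence of horizons. Then (10) gives $\Delta\sim|\bar\beta|G^2\bar s$, which is the stated formula.

In case (a), $\bar s=s_0$ and $\langle d^2\rangle=o(\epsilon)$. So (22) follows from Lemma A.4, with $\delta$ arbitrary, and Lemma A.6.

In case (b), $\bar s=s^*=\sqrt r/G$ and $\epsilon\ll\epsilon^2/r\ll s^*$. By Theorem 2 and (10), $\Delta$ and $\langle s\rangle$ are $\mathcal O(s^*)$.

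*Step 1: the first part of (22).* Averaging Lemma A.5 and using $r=G^2(s^*)^2$ gives
$$\langle s\rangle\le\big\langle(s^*)^2\Phi+\min\{s,s^*\}\big\rangle+o(s^*).$$
Equivalently, $\langle((s-s^*)^+)^2/s\rangle=o(s^*)$. Cauchy–Schwarz gives $\langle(s-s^*)^+\rangle=o(s^*)$.

*Step 2: a moment bound.* We have $s_{t+j}\le s_t+jq\epsilon^2$ and $\ell\ge0$. Lemma A.5 therefore gives
$$\langle s\ell\rangle=\langle[s\ell]\rangle\le\langle s\,[\ell]\rangle+q\epsilon^2\Delta/r\le C(s^*)^2 .$$
By Lemma A.1(d), $s\le C(\ell+\epsilon+sy^2)$. By (9) and Lemma A.3, $\langle y^2\rangle\le C\epsilon^2/r$. Hence $\langle s^2\rangle\le Cr+o(\epsilon^2/r)=o(\epsilon^2/r)$. Cauchy–Schwarz now gives
$$r\langle s|y|\rangle=o(\epsilon^2). \tag{23}$$

*Step 3: a sharp form of Lemma A.3.* Take the greedy rule as the alternative. Put
$$M=\epsilon^2Q-\langle kk^\top\rangle^\circ,\qquad \bar v=\langle v\rangle^\circ=(1+q)\epsilon^2-M_{22}.$$
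The vector $F=S\phi(\hat p)$ satisfies $|F|\le C(\epsilon+s|y|)$. By (23), $r\langle|F|\rangle=o(\epsilon^2)$. Under the greedy rule, $|F|\le C|k|$, so $(r+\lambda)|F|=o(v)$. The filter equations and Lemma A.1(a) give
$$\mathcal DF=(\epsilon^2Q-kk^\top)\phi(p^*)-\lambda F+o(v).$$
Thus (14) yields $M\phi(p^*)=o(\bar v)$. Since $M$ is symmetric, there is a scalar $\kappa$ with
$$M=\kappa\,\phi^\perp(p^*)\phi^\perp(p^*)^\top+o(\bar v).$$
Since $M\preceq\epsilon^2Q$, formula (11) gives $\kappa\le\gamma\epsilon^2+o(\bar v)$.

Let $g=\nabla\varphi(\bar\theta)$, so that $g^\top\phi^\perp(p^*)=G$. We have $\nabla W(m)=2|\bar\beta|gg^\top(m-\bar\theta)+\mathcal O(|m-\bar\theta|^2)$. Hence (7) gives
$$\mathcal DW=|\bar\beta|\big((g^\top k)^2-\lambda(g^\top(m-\bar\theta))^2\big)+o\big(v+\lambda|m-\bar\theta|^2\big).$$
Under every policy, $\mathbb E(m-\bar\theta)(m-\bar\theta)^\top\preceq\nu^2Q$. Therefore
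$$-\langle\mathcal DW\rangle^\circ\le|\bar\beta|\,g^\top Mg+o(\bar v)=|\bar\beta|G^2\kappa+o(\bar v).$$
By (15), $\kappa\ge-o(\bar v)$. Since $\bar v=(1+q)\epsilon^2-\kappa+o(\bar v)$, we get $\bar v=\mathcal O(\epsilon^2)$. Using (15) once more,
$$\langle d^2\rangle\le(1+o(1))\,\gamma G^2\epsilon^2/r=(1+o(1))\,\gamma\epsilon^2/(s^*)^2 .$$
As $\epsilon=o(\epsilon^2/r)$, (9) gives $\langle s^{-2}\rangle\le(1+o(1))/(s^*)^2$. Jensen's inequality proves the second part of (22). ■

## Appendix C Proof of the Result in Section 3

**Proof of Theorem 4(a):** Assumption 2(b) was used only to discard atypical periods. We now account for them. Let $\mathbf 1$ be the indicator of an atypical period.

Put $V=\exp(c|m-\bar\theta|^2/\nu^2)$ and $\iota=\exp(-c\nu^{-4/3})$, so that $\mathbf 1\le\iota V$. Choose $c$ small enough that Jensen's inequality gives $\mathbb EV\le2$ and $\mathbb EV|m-\bar\theta|^2\le C\nu^2$. Convexity of the exponential gives
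$$\mathcal DV\ge c\nu^{-2}V\big((1-\lambda)|k|^2-\lambda|m-\bar\theta|^2\big).$$
Averaging yields $\langle V|k|^2\rangle\le C\epsilon^2$. Hence
$$\langle v\mathbf 1\rangle\le C\epsilon^2\iota,\qquad \mathbb E(1+|m|)\mathbf 1\le C\iota .$$

Since $\hat\varphi$ is constant outside a compact set, Lemma A.1(a) holds in every period with $\mathcal O(\lambda)$ in place of $o(\lambda)$. It follows that $s|E(y'-y)|\le Cv$ in every period. With $F$ as in Lemma A.4, we also have in every period
$$\mathcal DI\le C+Cv/\epsilon,\qquad \mathcal D\psi\le C\epsilon,\qquad \mathcal DF\le Cv,\qquad \ell\le C(1+|m|).$$
So (12), Lemma A.1(e) and (18) hold in all periods after adding $C\mathbf 1$, $C\epsilon\mathbf 1$ and $Cv\mathbf 1$, respectively, to their right sides.

Consequently, (9) and Lemma A.4 hold with $\langle d^2\rangle+C\iota$ in place of $\langle d^2\rangle$. Lemma A.3 holds with an added $C\iota$, and Lemma A.5 holds with $\mathbb EB_t\le C\iota$. Also, $\Delta\le C\langle d^2+s\rangle+C\iota$. The proof of Theorem 2 now gives $\Delta\le CL(\epsilon,\rho)+C\sqrt\iota$. For small $\nu$, $C\sqrt\iota\le e^{-1/\nu}$. ■

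**Proof of Theorem 4(b):** Now $S'=\tilde S$, and $m_t$ is a martingale. By Doob's inequality, all periods are typical with probability $1-o(1)$.

Fix a large constant $\Lambda$ and let $n=\lceil\Lambda/\nu^2\rceil$. The constants below do not depend on $\Lambda$, and $\nu$ is small given $\Lambda$. Suppose that $t\ge n$ and that all periods up to $t$ are typical. By (2),
$$1/h_t=1/h_1+t-1,\qquad a_t=h_t\Big(p_Q/h_1+\sum_{j<t}p_j\Big).$$
Hence $0.9/t\le h_t\le1/t$ and $|y_t|\le C/\Lambda$. Also,
$$1/s_n\le I(p^*,S_n)=\frac1{\gamma\nu^2}+\sum_{j<n}(p_j-p^*)^2\le\frac2{\gamma\nu^2}.$$

Let $z=\phi(2\hat p)^\top S\phi(\hat p)=h+sy(\hat p+y)$ and $\sigma=S[\hat p]\ge h$. Then $|z_n|\le C/n$. If the next period is also typical, we have exactly
$$\hat p'-\hat p=\frac{zZ}{2|m_2'|\sqrt{1+\sigma}},\qquad z'=\frac z{1+\sigma}+s'(4\hat p-3a')(\hat p'-\hat p)+2s'(\hat p'-\hat p)^2 .$$
On that event, $z'=z(1+Y)$, where
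$$Y=-\frac\sigma{1+\sigma}+AZ+\mathcal O(s|k|Z^2)$$
and $A\asymp s$ is determined by the history. Off that event, define $Y$ by the first two terms.

For all real $Y$, $|1+Y|^{3/4}\le1+\frac34Y-\frac1{16}Y^2+CY^4$. We have $EY^2\ge(EYZ)^2\ge cs^2$ and $|k|\le C(h+s/\Lambda)$. For large $\Lambda$, it follows that
$$E|1+Y|^{3/4}\le1-0.7\sigma\le1-0.6/t .$$
Thus $t^{1/2}|z_t|^{3/4}$, set to zero from the first atypical period on, is a nonnegative supermartingale for $t\ge n$.

By the maximal inequality, with probability at least $1/2-o(1)$, all periods are typical and $|z_t|\le Cn^{-1}(n/t)^{2/3}$ for all $t\ge n$. On this event, $|x_t|\le s_t|y_t|\le C(|z_t|+1/t)$. So $\sum_{t\ge n}x_t^2\le C/n\le C\nu^2/\Lambda$. For large $\Lambda$, this gives $s_t\ge\gamma\nu^2/4$ for all $t$. By (8), $\ell_t\ge c\nu^2$ for all $t\ge n$ on this event. Since $\ell_t\ge0$ always, $\Delta\ge K_4\nu^2$. ■
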